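# Cheap memorization can defeat subsampling and every monotone loss in minimum-norm ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far subsampling and loss design can protect minority groups when a network must learn a nonlinear core feature. We work in a version of the explicit-memorization model of Sagawa et al. (2020), with a scalar core feature of size at most $R\le 1/4$, a noiseless spurious feature, and orthogonal noise vectors of norm $\sigma$. Our results concern global minimizers with unpenalized biases. Suppose there are at most $\sigma^2/(30R^2)$ minority examples and any number of majority examples. We prove that under every loss that is nonincreasing in the training margins, a wide ReLU network with a path-norm penalty is monotone in the core feature, whatever its depth. This includes two-layer networks with weight decay. We also prove that on every subset of the data, the separator with the smallest weight norm classifies exactly like a linear model, at every depth and width. On a task where the core feature determines the label, all of these learners have worst-group error essentially $1/2$ or more, and the bound on the number of minority examples is tight up to a constant factor. Yet subsampling solves the same task with one example per group if the nonlinear feature is supplied in advance.

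## 1 Introduction

An overparameterized model can fit its training set by following a spurious feature on the majority and memorizing the minority. Sagawa et al. (2020) proved that the minimum-norm linear classifier does this in a model with a noisy core feature. They found experimentally that subsampling the majority repairs the damage. Later work showed that group-dependent margins and other modified losses can also repair it in linear models (Kini et al., 2021; Wang et al., 2022; Lu et al., 2022; Lai & Muthukumar, 2024).

Sagawa et al. left open a second scenario, in which the core feature supports an accurate classifier but that classifier has a large norm. In this paper, we ask how much their remedy, or any redesign of the loss, can achieve there when the classifier is also nonlinear.

We consider a bounded scalar core feature, a noiseless spurious feature and orthogonal noise. We call memorization *cheap* when the norm needed to memorize the minority and follow the spurious feature is smaller, by a factor $\sqrt5$, than the inverse size of the core feature. For global minimizers with unpenalized biases, we prove three results.

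1. **No monotone loss helps** (Section 3). If memorization is cheap, a wide path-norm-penalized network of any depth is a monotone function of the core feature. The loss may treat each example differently, need not be convex, and may be chosen with knowledge of the true distribution. At depth two, the result covers weight decay.
2. **No subset helps** (Section 4). If memorization is cheap, the minimum-norm separator of any subset of the data has a linear decision boundary. This holds for weight decay at every depth and width.
3. **The resulting bound is tight** (Section 5). On a task with three core values, these learners need a number of minority examples of order $\sigma^2/R^2$, the noise energy divided by the squared size of the core feature. Minimum-norm training on all the data succeeds with a constant factor more. The best subset and the best loss therefore save at most a constant factor.

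Why do the remedies stop working? In a linear model, a small weight on the core feature raises the norm only to second order. Once balancing cancels the spurious weight, even a tiny core weight decides the prediction. A non-monotone dependence on the core feature is different, because it needs units that switch off on part of the data. A unit that is off cannot help to memorize those examples or to carry their spurious feature. We show that no weighting of the examples makes that sacrifice worthwhile.

## 2 Setup

**Data.** Each example has a label $y\in\{\pm1\}$, an attribute $a\in\{\pm1\}$, and an input $x=[x_{\sf core},x_{\sf spu},x_{\sf noise}]\in\mathbb R^{N+2}$. The four groups are the values of $(y,a)$. Among the $n$ training examples, $n_{\sf maj}$ have $a=y$ and $n_{\sf min}$ have $a=-y$.

Write $z_i$ for the noise part of $x_i$, viewed as a vector in $\mathbb R^{N+2}$. We assume that the training set satisfies
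$$|x_{i,\sf core}|\le R,\qquad x_{i,\sf spu}=a_i,\qquad z_i\cdot z_j=\sigma^2\,\mathbf 1[i=j]. \tag{1}$$
The last condition is the $N\to\infty$ limit of the Gaussian noise of Sagawa et al. Until Section 5, we assume nothing about how the core feature relates to the label.

**Networks.** A network of depth $L\ge2$ is
$$f(x)=W_L\,\mathrm{ReLU}\big(\cdots\mathrm{ReLU}(W_1x+b_1)\cdots\big)+b_L .$$
A *path* $p$ selects one unit in each hidden layer. Let $v_p\in\mathbb R^{N+2}$ be the row of $W_1$ belonging to its first unit, multiplied by all later weights on the path. We consider two penalties:
$$\|f\|_{\sf path}=\sum_p\|v_p\|_2,\qquad \mathrm{WD}(f)=\sum_{l=1}^L\|W_l\|_F^2 .$$
Neither penalizes the biases. At depth two, $\mathrm{WD}(f)\ge2\|f\|_{\sf path}$, with equality after rescaling the units, so the penalties are equivalent (Neyshabur et al., 2015).

**Objectives and metrics.** The margins of $f$ are $m_i(f)=y_if(x_i)$. A *separator* of $S\subseteq[n]$ has $m_i(f)\ge1$ for all $i\in S$. A *minimum-norm separator* minimizes one of the two penalties among separators with a given architecture.

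A *monotone loss* is a function $\mathcal L:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ of the margins that is nonincreasing in each coordinate. Examples include reweighted logistic loss, the group DRO objective, losses with group-dependent offsets or temperatures, and hard margin constraints. Each remains monotone when restricted to a subset of the examples.

A network predicts $+1$ exactly when $f(x)>0$. Its worst-group error $\mathrm{Err}_{\sf wg}(f)$ is the largest of its four group-conditional test errors.

**Cheap memorization.** Following Sagawa et al., consider the linear separator that uses the spurious feature and memorizes the minority:
$$w^{\sf spu}=e_{\sf spu}+\frac2{\sigma^2}\sum_{i:\,a_i=-y_i}y_iz_i,\qquad B^2:=\|w^{\sf spu}\|^2=1+\frac{4n_{\sf min}}{\sigma^2}.$$
It has margin exactly $1$ on every training example. In contrast, a separator that depends only on $x_{\sf core}$ must change by $2$ over a distance of at most $2R$, so its path norm is at least $1/R$.

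**Definition 1.** Memorization is *cheap* if $R^2B^2\le1/5$.

This holds whenever $R\le1/4$ and $n_{\sf min}\le\sigma^2/(30R^2)$. It places no restriction on $n_{\sf maj}$.

## 3 No monotone loss learns a non-monotone core feature

### 3.1 Main result

**Theorem 1.** *Assume (1) and cheap memorization. Fix a depth $L\ge2$, hidden widths at least $n^{L-1}$, a monotone loss $\mathcal L$, and $\lambda>0$. Let $f$ be a global minimizer, with finite value, of*
$$\mathcal L\big(m_1(f),\dots,m_n(f)\big)+\lambda\|f\|_{\sf path}.$$
*Then $f$ is either nondecreasing in $x_{\sf core}$ on all of $\mathbb R^{N+2}$, or nonincreasing in $x_{\sf core}$ on all of $\mathbb R^{N+2}$. For $L=2$, the same holds with $\mathrm{WD}$ in place of the path norm.*

The theorem is deterministic, so $\mathcal L$ and $\lambda$ may depend on the data, on an earlier model, or on unlimited validation data. It does not require zero training error. The width condition serves only to make the network as good as an arbitrarily wide one.

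### 3.2 Why units cannot afford to switch off

We sketch the argument here and give the full proof in Appendix B.

Call $\alpha\in\mathbb R^n$ a *weighting* if $\alpha\ge0$ and $\sum_i\alpha_iy_i=0$. Let $\mathcal F_l$ be the set of functions computed by depth-$l$ networks of any width with path norm at most $1$. Let $\mathcal F_1$ be the affine functions whose weight vector has norm at most $1$. Define
$$\langle\alpha,f\rangle=\sum_i\alpha_iy_if(x_i),\qquad J_l(\alpha)=\sup_{f\in\mathcal F_l}\langle\alpha,f\rangle,\qquad w(\alpha)=\sum_i\alpha_iy_ix_i=[c(\alpha),u(\alpha)].$$
Here $c(\alpha)$ is the core coordinate, and $u(\alpha)$ collects the other coordinates.

A separation argument shows that, whatever the loss, the rescaled minimizer attains $J_L(\alpha)$ for some weighting $\alpha$. So the only power of the loss is to choose $\alpha$. Our first step shows that for every $\alpha$, nonlinearity gains little over the best linear function.

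**Proposition 1.** *Assume (1) and cheap memorization. For every weighting $\alpha$ and every $l\ge1$,*
$$\|u(\alpha)\|^2+c(\alpha)^2\;\le\;J_l(\alpha)^2\;\le\;\|u(\alpha)\|^2+\tfrac54c(\alpha)^2 .$$

*Proof sketch.* Pair positive with negative examples, matching equal attributes whenever possible. The non-core parts of the differences within pairs then lie in a common orthant. At best, a path can ignore the pairs that it orders incorrectly. If this changes its correlation with the core feature by $h$, it loses at least $5h^2$ of squared correlation with the other features. ∎

A small gain would not by itself rule out a tiny non-monotone component, and a tiny component can decide predictions. The second step rules it out exactly.

**Proposition 2.** *Assume (1) and cheap memorization. Let $\alpha\ne0$ be a weighting and let $f\in\mathcal F_l$ attain $J_l(\alpha)$. Then $f$ is nondecreasing in $x_{\sf core}$ if $c(\alpha)\ge0$, and nonincreasing if $c(\alpha)\le0$.*

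*Proof sketch.* View a unit in the last hidden layer as one round of a game. The unit drops some examples of one class, and an opponent drops an equal weight of the other class. By the minimax theorem, the input to the unit is optimal for the weighting $\beta$ that remains after the opponent's best reply. Proposition 1 limits how much an optimal unit can drop, and this forces $c(\beta)$ to have the same sign as $c(\alpha)$. We then induct on depth. Only a sign passes from one layer to the next, so no error accumulates. ∎

## 4 Subsampling

For the subsampling remedy, we can identify the trained classifier exactly. We can also allow weight decay at every depth, and any width. Let $\mathrm{clip}(t)=\max(-1,\min(1,t))$.

**Theorem 2.** *Assume (1) and cheap memorization. Let $S\subseteq[n]$ contain both labels, and let $g(x)=w\cdot x+b$ be the affine separator of $S$ with the smallest $\|w\|$. For any depth, any hidden widths and either penalty, every minimum-norm separator $f$ of $S$ satisfies*
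$$\mathrm{clip}(f(x))=\mathrm{clip}(g(x))\qquad\text{for all }x\in\mathbb R^{N+2}.$$
*In particular, $f$ and $g$ make the same predictions.*

If $S$ does not contain both labels, a minimum-norm separator is constant. So no rule for selecting data produces a nonlinear decision boundary.

*Proof sketch.* Pair the support vectors of $g$ as in Proposition 1. The orthant property bounds the second-moment matrix of the differences within pairs. This bound implies that a path contributes the most margin per unit of norm only when it points along $w$. The full proof is in Appendix C. ∎

Appendix C.2 extends Theorem 2 to the Gaussian noise features of Sagawa et al. for large $N$, and to a slightly noisy spurious feature.

## 5 The number of minority examples needed

**The task.** Fix $R\le1/4$. Let $x_{\sf core}=0$ when $y=-1$, and let $x_{\sf core}=\pm R$ with equal probability when $y=+1$. Let $x_{\sf spu}=a$. Independently, let $x_{\sf noise}$ be uniform on $\{\pm\sigma e_1,\dots,\pm\sigma e_N\}$. This noise has the same mean and covariance as the Gaussian noise of Sagawa et al.

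We draw $n_{\sf maj}/2$ examples from each majority group and $n_{\sf min}/2$ from each minority group, with $n_{\sf maj}\ge n_{\sf min}$. The network $2|x_{\sf core}|/R-1$ classifies every group perfectly and has path norm $4/R$. Set
$$\kappa=\sigma^2/R^2 .$$

**Theorem 3.** *With probability at least $1-n^2/N-4e^{-n_{\sf min}/16}$, the following hold.*

*(a) If $n_{\sf min}\le\kappa/30$, every network covered by Theorem 1 or Theorem 2 has $\mathrm{Err}_{\sf wg}\ge\frac12(1-n/N)$. If also $n_{\sf maj}\ge2\kappa$, every minimum-norm separator of the full data has $\mathrm{Err}_{\sf wg}\ge1-n/N$.*

*(b) If $n_{\sf min}\ge128\kappa$ and the first hidden layer has at least two units, every minimum-norm separator of the full data has $\mathrm{Err}_{\sf wg}\le n/N$.*

*Part (a) alone holds with probability at least $1-n^2/N$.*

The failure in (a) needs the spurious feature, the noise features and the nonlinearity together. It is also not caused by a lack of information.

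**Proposition 3.** *With the probability stated in Theorem 3, the following hold for networks with at least two first-layer units.*

*(i) If $x_{\sf spu}$ is deleted and $n\ge128\kappa$, every minimum-norm separator of the full data has $\mathrm{Err}_{\sf wg}\le n/N$.*

*(ii) If $x_{\sf noise}$ is deleted, every separator of the full data has $\mathrm{Err}_{\sf wg}=0$.*

*(iii) Suppose $x_{\sf core}$ is replaced by $|x_{\sf core}|$, with $n_{\sf min}\le\kappa/30$ and $n_{\sf maj}\ge2\kappa$. Then minimum-norm separators have $\mathrm{Err}_{\sf wg}\ge1-n/N$ when trained on the full data, but $\mathrm{Err}_{\sf wg}\le n/N$ when trained on any nonempty group-balanced subset.*

*(iv) On the unmodified data, the nearest-neighbor classifier has $\mathrm{Err}_{\sf wg}\le n/N$.*

Part (iii) reproduces the benefit of subsampling that Sagawa et al. observed. Theorem 3 shows that the benefit shrinks to at most a constant factor in $n_{\sf min}$ once the network has to compute the absolute value itself. The proofs are in Appendix D.

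## 6 Related work

**Spurious correlations in linear models.** The data model and the separator $w^{\sf spu}$ come from Sagawa et al. (2020). Nagarajan et al. (2021) and Puli et al. (2023) showed that linear max-margin classifiers can rely on a spurious feature even when the core feature is perfect. Guarantees for modified losses were given by Kini et al. (2021), Wang et al. (2022), Lu et al. (2022) and Lai & Muthukumar (2024), and for subsampling by Chaudhuri et al. (2023). Their analyses of Gaussian and related models use a core feature that predicts the label linearly. Our results show that such guarantees do not extend to nonlinear core features in general.

**Lower bounds.** Wald et al. (2023) proved that in a Gaussian model, every linear learning rule that interpolates with a margin fails, while a non-interpolating rule succeeds. Chatterji et al. (2022) proved information-theoretic bounds under which undersampling is minimax optimal. Our bound is specific to norm penalties. In exchange, it covers nonlinear and non-interpolating networks, and it holds on a task that is statistically easy.

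**Neural networks.** Shah et al. (2020) and Qiu et al. (2024) studied how simple features displace complex ones. LaBonte & Muthukumar (2026) proved that online SGD on the logistic loss favors a linear shortcut over an XOR feature in two-layer networks. These analyses concern particular training procedures, whereas Theorem 1 quantifies over losses. Varma et al. (2023) proposed that a comparison of norms between memorizing and generalizing solutions sets a critical sample size.

The closest precedents for Theorem 2 give linear decision boundaries for two-layer leaky ReLU networks, on symmetric data (Lyu et al., 2021) and on nearly orthogonal data (Frei et al., 2023). Those results also describe gradient flow, which ours does not. Theorem 2 allows any depth and any subset. Our inputs need not be nearly orthogonal, since arbitrarily many of them share the spurious feature.

The path expansion and the convex view of wide networks are standard (Neyshabur et al., 2015; Bach, 2017). To our knowledge, the pairing argument and the layer-by-layer minimax induction are new in this setting.

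## 7 Discussion

In our model, subsampling can change which of the available features a classifier follows. When memorization is cheap, however, neither subsampling nor a monotone loss makes the networks we study build a non-monotone feature. The number of minority examples needed is then set by the cost of memorization, even though the majority would reveal the core feature if the spurious one were absent.

Our results have several limits. They describe global minimizers, and gradient methods can converge elsewhere (Vardi et al., 2022). Theorem 1 uses exact orthogonality and a noiseless spurious feature. We do not know whether its conclusion holds for weight decay at depth three or more, where we have treated only separators of subsets. Finally, it does not cover data augmentation, penalties on representations, or non-monotone losses such as those of Puli et al. (2023). These are natural places to look for methods that make better use of the majority.

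## A Notation and basic lemmas

**Lemma 1 (Networks).** *Let $f$ be a network of depth $L$.*

*(a) For all $x,x'$ there are $\theta_p\in[0,1]$ with $f(x)-f(x')=\sum_p\theta_p\,v_p\cdot(x-x')$.*

*(b) $\|f\|_{\sf path}\le\prod_l\|W_l\|_F\le(\mathrm{WD}(f)/L)^{L/2}$.*

*(c) Every affine function $w\cdot x+b$ agrees on the training inputs with a network that has one unit per hidden layer, path norm $\|w\|$, and equality throughout (b).*

*(d) $f$ agrees on the training inputs with a depth-$L$ network that has widths at most $n^{L-1}$ and no larger path norm.*

*Proof.* (a) At each unit, $\mathrm{ReLU}(t)-\mathrm{ReLU}(t')=\theta(t-t')$ for some $\theta\in[0,1]$. Expand layer by layer.

(b) The path norm equals $|W_L|\cdots|W_2|\rho$, where absolute values are entrywise and $\rho$ lists the row norms of $W_1$. This gives the first inequality. The second is AM–GM.

(c) Compute $\mathrm{ReLU}(w\cdot x+b+C)$ for a large $C$, pass it through units with weight $1$, and subtract $C$. Then rescale the layers to have equal norms.

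(d) Write $f=b+\sum_k\gamma_k\mathrm{ReLU}(g_k)$, so that $\|f\|_{\sf path}=\sum_k|\gamma_k|\,\|g_k\|_{\sf path}$. Absorb the terms of zero path norm into $b$. If more than $n$ terms remain, their vectors of training outputs are linearly dependent. Move $\gamma$ along a dependence, in a direction that does not increase the path norm, until a coefficient vanishes. Repeat until at most $n$ terms remain, and then treat each $g_k$ in the same way. ∎

For a positive example $i$ and a negative example $j$, let $\Delta_{ij}=x_i-x_j$, and let $u_{ij}$ be its non-core part. A *pairing* of a weighting $\alpha$ is an array $\pi_{ij}\ge0$ with row sums $\alpha_i$ and column sums $\alpha_j$. It satisfies
$$w(\alpha)=\sum_{ij}\pi_{ij}\Delta_{ij},\qquad \langle\alpha,f\rangle=\sum_{ij}\pi_{ij}\big(f(x_i)-f(x_j)\big).$$
By Lemma 1(a),
$$\langle\alpha,f\rangle\le\sum_p\sum_{ij}\pi_{ij}\,(v_p\cdot\Delta_{ij})_+ . \tag{2}$$
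Write $|\alpha|=\sum_i\alpha_i$. Since $w^{\sf spu}$ has margin $1$ on every example and no core component, we have $|\alpha|=w^{\sf spu}\cdot w(\alpha)\le B\|u(\alpha)\|$. So every weighting satisfies
$$\|u(\alpha)\|\ge|\alpha|/B,\qquad |c(\alpha)|\le R|\alpha|. \tag{3}$$

**Lemma 2 (Pairing).** *Assume (1) and cheap memorization. Every weighting $\alpha$ has a pairing $\pi$ with the following properties.*

*(a) The vectors $u_{ij}$ with $\pi_{ij}>0$ are nonnegative combinations of one orthonormal system.*

*(b) Let $\beta$ be the weighting that remains after any set of pairs is deleted from $\pi$, and let $h=R|\alpha-\beta|$. Then*
$$\|u(\beta)\|^2\le\|u(\alpha)\|^2-5h^2,\qquad |c(\beta)|\le|c(\alpha)|+h .$$

*Proof.* Within each attribute, match as much positive weight to negative weight as possible. All remaining positive weight then has one attribute $\tau$, and all remaining negative weight has attribute $-\tau$. Match these arbitrarily. If nothing remains, set $\tau=1$.

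Every pair with $\pi_{ij}>0$ has $\tau(a_i-a_j)\ge0$, and
$$u_{ij}=\tau(a_i-a_j)\,(\tau e_{\sf spu})+\sigma\,\frac{y_iz_i}{\sigma}+\sigma\,\frac{y_jz_j}{\sigma}.$$
The vectors $\tau e_{\sf spu}$ and $y_kz_k/\sigma$ are orthonormal, which proves (a).

For (b), let $\eta=\alpha-\beta$. By (a), $u(\beta)\cdot u(\eta)\ge0$, so $\|u(\alpha)\|^2\ge\|u(\beta)\|^2+\|u(\eta)\|^2$. By (3) and $1/B^2\ge5R^2$, we have $\|u(\eta)\|^2\ge5h^2$ and $|c(\eta)|\le h$. ∎

## B Proof of Theorem 1

Each $\mathcal F_l$ is closed under negation and under adding constants. It is also convex, because networks can be placed side by side.

### B.1 Proof of Proposition 1

The lower bound is $J_l(\alpha)\ge\|w(\alpha)\|$. It holds with equality for $l=1$ and follows from Lemma 1(c) for $l\ge2$.

For the upper bound, take $f\in\mathcal F_l$ and the pairing of Lemma 2. For each path $p$, delete the pairs with $v_p\cdot\Delta_{ij}\le0$, and call the remaining weighting $\beta_p$. By (2),
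$$\langle\alpha,f\rangle\le\sum_pv_p\cdot w(\beta_p)\le\max_p\|w(\beta_p)\| .$$
By Lemma 2(b),
$$\|w(\beta_p)\|^2\le\|u(\alpha)\|^2+\max_{h\ge0}\Big[(|c(\alpha)|+h)^2-5h^2\Big]=\|u(\alpha)\|^2+\tfrac54c(\alpha)^2 .\qquad∎$$

### B.2 Proof of Proposition 2

Write $J=J_l(\alpha)$ and $c=c(\alpha)$. By Proposition 1 and (3), $J>0$. We induct on $l$. For $l=1$, the maximizer has weight vector $w(\alpha)/\|w(\alpha)\|$, and the claim follows.

Let $l\ge2$. Using $-\mathrm{ReLU}(t)=\min(-t,0)$, we can write
$$f=b+\sum_k\omega_k\,\phi_k(g_k),\qquad \omega_k>0,\quad\sum_k\omega_k\le1,\quad g_k\in\mathcal F_{l-1},$$
where each $\phi_k$ is $\max(\cdot,0)$ or $\min(\cdot,0)$. Each $\phi_k(g_k)$ lies in $\mathcal F_l$, so each must attain $J$. Both choices of $\phi_k$ are nondecreasing. It therefore suffices to show that each $g_k$ is monotone in the required direction.

Fix one term $\phi(g)$. We treat $\phi=\max(\cdot,0)$ and indicate the change for the other case at the end.

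Let $T$ be the set of positive examples with $g(x_i)\le0$. Let $K$ be the box of vectors $\beta\in\mathbb R^n$ such that

- $\beta_i=0$ for $i\in T$,
- $\beta_i=\alpha_i$ for all other positive examples,
- $0\le\beta_j\le\alpha_j$ for all negative examples.

We use the notation $\langle\beta,\cdot\rangle$ for every $\beta\in K$, whether or not it is a weighting.

**Step 1: $g$ does well against every $\beta\in K$.** For a positive example, $\beta_ig(x_i)=\alpha_i\phi(g(x_i))$. For a negative example, $\beta_jg(x_j)\le\alpha_j\phi(g(x_j))$. Hence
$$\langle\beta,g\rangle\ge\langle\alpha,\phi(g)\rangle=J\qquad\text{for all }\beta\in K. \tag{4}$$

**Step 2: $g$ is optimal for some weighting in $K$.** Take any $g'\in\mathcal F_{l-1}$. For a positive example, $\beta_ig'(x_i)\le\alpha_i\phi(g'(x_i))$. For a negative example, the minimum of $-\beta_jg'(x_j)$ over $\beta_j\in[0,\alpha_j]$ is $-\alpha_j\phi(g'(x_j))$. Therefore
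$$\min_{\beta\in K}\langle\beta,g'\rangle\le\langle\alpha,\phi(g')\rangle\le J .$$
For a bilinear function on a product of convex subsets of $\mathbb R^n$, the minimum over a compact factor commutes with the supremum over the other (Sion, 1958). We apply this to $K$ and the margin vectors of $\mathcal F_{l-1}$. It gives $\beta^*\in K$ with
$$\sup_{g'\in\mathcal F_{l-1}}\langle\beta^*,g'\rangle\le J .$$
Since $\mathcal F_{l-1}$ contains all constants, $\sum_i\beta^*_iy_i=0$, so $\beta^*$ is a weighting. By (4), $g$ attains $J_{l-1}(\beta^*)=J$. In particular, $\beta^*\ne0$.

**Step 3: the unit drops little weight.** Set $h=2R\sum_{i\in T}\alpha_i$. Every weighting $\beta\in K$ removes equal weight from the two classes, so $R|\alpha-\beta|=h$.

Take the pairing of $\alpha$ from Lemma 2, and delete the pairs whose positive example is in $T$. The remaining weighting $\beta^\circ$ lies in $K$, so $J\le J_{l-1}(\beta^\circ)$ by (4). We apply the lower bound of Proposition 1 to $\alpha$, its upper bound to $\beta^\circ$, and then Lemma 2(b):
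$$\|u(\alpha)\|^2+c^2\le J^2\le J_{l-1}(\beta^\circ)^2\le\|u(\alpha)\|^2-5h^2+\tfrac54(|c|+h)^2 .$$
This rearranges to $15h^2\le10|c|h+c^2$. If $h\ge|c|$, the right side is at most $11h^2$. So either $h=0$ or $h<|c|$.

**Step 4: the sign is preserved.** By (3), $|c(\beta^*)-c|\le h$. Thus $c(\beta^*)$ has the same sign as $c$, and it is zero if $c$ is zero. The induction hypothesis, applied to $\beta^*$ and $g$, shows that $g$ is monotone in the required direction.

For $\phi=\min(\cdot,0)$, let $T$ be the negative examples with $g(x_j)\ge0$, and exchange the two classes in the definition of $K$. Since $y\min(g,0)=(-y)\max(-g,0)$, Steps 1 and 2 are the same inequalities with $(y,g)$ replaced by $(-y,-g)$. In Step 3, delete the pairs whose negative example is in $T$. Step 4 is unchanged. ∎

### B.3 From losses to weightings

Let $P=\|f\|_{\sf path}$. If $P=0$, then $f$ is constant by Lemma 1(a), so assume $P>0$.

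Let $\mathcal C$ be the set of margin vectors of depth-$L$ networks, of any width, with path norm less than $P$. This set is convex. It is disjoint from $m(f)+\mathbb R^n_{\ge0}$. Otherwise, by Lemma 1(d), some network of the given architecture would have no larger loss than $f$ and a smaller penalty.

Hence there is $\alpha\ne0$ with $\alpha\cdot m\le\alpha\cdot m'$ for all $m\in\mathcal C$ and all $m'\ge m(f)$. Letting the coordinates of $m'$ grow shows that $\alpha\ge0$. Constant networks show that $\sum_i\alpha_iy_i=0$. Taking $m'=m(f)$ and the supremum over $\mathcal C$ gives
$$P\,J_L(\alpha)\le\langle\alpha,f\rangle .$$
So $f/P$ attains $J_L(\alpha)$, and Proposition 2 applies.

Finally, at depth two a minimizer with penalty $\lambda\,\mathrm{WD}$ is also a minimizer with penalty $2\lambda\|\cdot\|_{\sf path}$. ∎

## C Proof of Theorem 2

### C.1 Orthogonal noise

Since $w^{\sf spu}$ separates $S$ and $S$ contains both labels, $0<\|w\|\le B$. The KKT conditions for $g$ give a weighting $\alpha$ supported on $S$ with $w=w(\alpha)$, and with $y_ig(x_i)=1$ whenever $\alpha_i>0$.

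Take the pairing $\pi$ of Lemma 2. Below we consider only pairs with $\pi_{ij}>0$, each of which has $w\cdot\Delta_{ij}=2$. Define $M=\sum_{ij}\pi_{ij}\Delta_{ij}\Delta_{ij}^\top$. Then
$$\sum_{ij}\pi_{ij}=\tfrac12\|w\|^2,\qquad Mw=2w .$$

**Step 1: $\|M\|_{\rm op}\le4$.** We use the Schur test. Let $u=u(\alpha)=\sum\pi_{ij}u_{ij}$, and let superscripts denote coordinates in the orthonormal system of Lemma 2(a). If $u^k=0$, then every $u_{ij}^k=0$. For any $v$, Cauchy–Schwarz gives
$$(v\cdot u_{ij})^2\le(u\cdot u_{ij})\sum_{k:\,u^k>0}\frac{u_{ij}^k}{u^k}\,(v^k)^2 .$$
Multiplying by $\pi_{ij}$ and summing, we obtain
$$\Big\|\sum_{ij}\pi_{ij}u_{ij}u_{ij}^\top\Big\|_{\rm op}\le\max_{ij}\,u\cdot u_{ij}. \tag{5}$$
The right side is at most $2+2R\|w\|\le3$, because $w\cdot\Delta_{ij}=2$ and the core coordinate contributes at most $2R\|w\|$ in absolute value. For the core coordinate itself,
$$\sum_{ij}\pi_{ij}\Delta_{ij,\sf core}^2\le2R^2\|w\|^2\le\tfrac25 .$$
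The matrix $M$ has the same norm as the Gram matrix of the vectors $\sqrt{\pi_{ij}}\Delta_{ij}$. That Gram matrix is the sum of its core and non-core parts, so $\|M\|_{\rm op}\le3+2/5$.

**Step 2: the best direction for a path is $w$.** Let $v$ be a unit vector and let $t=v\cdot w/\|w\|$. Since $Mw=2w$, Step 1 gives $v^\top Mv\le2t^2+4(1-t^2)$. By Cauchy–Schwarz,
$$\sum_{ij}\pi_{ij}|v\cdot\Delta_{ij}|\le\|w\|\sqrt{2-t^2}.$$
Using $s_+=(s+|s|)/2$, we get
$$\sum_{ij}\pi_{ij}(v\cdot\Delta_{ij})_+\le\|w\|\,\frac{t+\sqrt{2-t^2}}2\le\|w\|, \tag{6}$$
and the last inequality is strict unless $t=1$.

**Step 3: every path points along $w$.** By Lemma 1(b,c), a minimum-norm separator $f$ has $\|f\|_{\sf path}\le\|w\|$ under either penalty. The margin constraints, (2) and (6) give
$$\|w\|^2=2\sum_{ij}\pi_{ij}\le\langle\alpha,f\rangle\le\|w\|\sum_p\|v_p\|\le\|w\|^2 .$$
So equality holds throughout. Each $v_p$ is a nonnegative multiple of $w$, and the multiples sum to $1$. By Lemma 1(a), for all $x,x'$,
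$$f(x)-f(x')=\theta\,\big(g(x)-g(x')\big)\quad\text{for some }\theta\in[0,1]. \tag{7}$$

**Step 4: the predictions agree.** Fix a pair $(i,j)$. Then $g(x_i)=1\le f(x_i)$ and $g(x_j)=-1\ge f(x_j)$. By (7), $g(x)\ge1$ implies $f(x)\ge1$, and $g(x)\le-1$ implies $f(x)\le-1$. If $|g(x)|\le1$, then (7) gives
$$f(x)\ge f(x_i)-(1-g(x))\ge g(x),\qquad f(x)\le f(x_j)+(g(x)+1)\le g(x).\qquad∎$$

### C.2 Gaussian noise and a noisy spurious feature

**Proposition 4.** *Keep $|x_{i,\sf core}|\le R$ and $R^2B^2\le1/5$, where $B^2=1+4n_{\sf min}/\sigma^2$. Theorem 2 still holds if the other two conditions in (1) are relaxed to*
$$|x_{i,\sf spu}-a_i|\le\zeta:=\frac1{100B^2},\qquad \sum_j\Big|\frac{z_i\cdot z_j}{\sigma^2}-\mathbf 1[i=j]\Big|\le\frac1{100}\qquad\text{for all }i.$$

Suppose $x_{\sf noise}\sim\mathcal N(0,\sigma^2I_N/N)$ and $N\ge Cn^2\log(n/\delta)$ for a universal constant $C$. Then the second condition holds with probability at least $1-\delta$, by Bernstein's inequality and a union bound.

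*Proof.* Steps 2–4 use only the KKT conditions and $\|M\|_{\rm op}\le4$. It suffices to redo Step 1, with $\pi$ built by the same matching of attributes.

Let $G_{ij}=y_iy_j\,z_i\cdot z_j$. Its eigenvalues lie in $[0.99\sigma^2,1.01\sigma^2]$. Let $\gamma=2G^{-1}\mathbf 1_{\sf min}$, where $\mathbf 1_{\sf min}$ indicates the minority. Then $(e_{\sf spu}+\sum_k\gamma_ky_kz_k)/(1-\zeta)$ is a separator, so $\|w\|\le1.02B$. Hence
$$R\|w\|\le0.46,\qquad \zeta\|w\|\le0.011,\qquad \zeta\|w\|^2\le0.011 .$$
Define the ideal vectors $\tilde u_{ij}=\tau(a_i-a_j)e_0+\sigma e_i+\sigma e_j\in\mathbb R^{n+1}$. Let $\tilde u=\sum\pi_{ij}\tilde u_{ij}$ and $q=\max_{ij}\tilde u\cdot\tilde u_{ij}$. Every example with $\alpha_k>0$ belongs to a pair, so $\sigma^2\max_k\alpha_k\le q$.

We compare $w\cdot\Delta_{ij}=2$ with $\tilde u\cdot\tilde u_{ij}$.

- The core coordinate contributes at most $2R\|w\|$ to the difference.
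- The spurious weight differs from its ideal value by at most $2\zeta\sum\pi_{ij}=\zeta\|w\|^2$. So the spurious coordinate contributes at most $2\zeta\|w\|^2+2\zeta\|w\|$.
- The noise term is $(G\alpha)_i+(G\alpha)_j$, which differs from $\sigma^2(\alpha_i+\alpha_j)$ by at most $0.02q$.

Thus $0.98q\le2+0.92+0.044$, and $q\le3.03$.

The non-core part of $\Delta_{ij}$ is the image of $\tilde u_{ij}$ under a fixed linear map of squared norm at most $1.01$, plus a vector of norm at most $2\zeta$. Applying (5) to the ideal vectors gives
$$\|M\|_{\rm op}^{1/2}\le\big(1.01q+2R^2\|w\|^2\big)^{1/2}+\sqrt2\,\zeta\|w\|<1.9 .\qquad∎$$

## D Proofs of Theorem 3 and Proposition 3

**Good events.** With probability at least $1-n^2/N$, the training examples use distinct noise coordinates. Then (1) holds, which is all that Theorem 3(a) needs.

A *cell* is one of the six values of $(x_{\sf core},a)$. By Hoeffding's inequality, with probability at least $1-4e^{-n_{\sf min}/16}$, each sign of the core feature occurs in more than a quarter of each positive group. Then every cell contains more than $n_{\sf min}/8$ examples, and every core value occurs more than $n/8$ times.

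Call a test point *fresh* if its noise coordinate does not occur in the training set. This has probability at least $1-n/N$, independently of its cell. A minimizer does not depend on unused noise coordinates. Indeed, zeroing those columns of $W_1$ preserves the training outputs, and it lowers the penalty unless every $v_p$ already vanishes there. So on a fresh point, a minimizer outputs $f([x_{\sf core},a,0])$.

**Theorem 3(a).** We have $R^2B^2\le1/16+4/30<1/5$, so memorization is cheap. By Theorem 1 or 2, the prediction is monotone in $x_{\sf core}$. Fix $a$ and consider fresh points.

- If the prediction at $x_{\sf core}=0$ is $+1$, then every fresh point of the group $(-1,a)$ is misclassified.
- Otherwise the prediction is $-1$ at $R$ or at $-R$, so at least half of the fresh points of the group $(+1,a)$ are misclassified.

This proves the first claim.

For the second, let $g=w\cdot x+b$ be the linear separator of the full data from Theorem 2, and let $\epsilon=1/\sqrt5$. Then $R\|w\|\le\epsilon$ and
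$$\sum_i(w\cdot z_i)^2\le\sigma^2\|w\|^2\le\epsilon^2\kappa .$$
A majority group has at least $\kappa$ examples, so one of them has $|w\cdot z_i|\le\epsilon$. Let $x$ be a fresh minority point with the same attribute. Its core value differs from that of $x_i$ by $R$, so $y_ig(x)\ge1-2\epsilon>0$. Its label is $-y_i$, so it is misclassified.

**Theorem 3(b).** The separator
$$\frac2R\big(\mathrm{ReLU}(x_{\sf core})+\mathrm{ReLU}(-x_{\sf core})\big)-1$$
can be implemented at any depth with path norm $4/R$ and equality in Lemma 1(b). So under either penalty, a minimum-norm separator has $\|f\|_{\sf path}\le4/R$.

Let $r_i=f(x_i)-f(x_i-z_i)$. By Lemma 1(a), the triangle inequality and orthogonality,
$$\Big(\sum_ir_i^2\Big)^{1/2}\le\sum_p\Big(\sum_i(v_p\cdot z_i)^2\Big)^{1/2}\le\sigma\|f\|_{\sf path}\le4\sqrt\kappa .$$
Each cell has more than $16\kappa$ examples, so it contains one with $|r_i|<1$. For that example, $y_if(x_i-z_i)>0$. Hence every fresh point is classified correctly. ∎

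**Proposition 3.**

(i) Repeat the proof of Theorem 3(b), with the three core values as cells.

(ii) Without noise, every possible test input occurs in the training set with its label.

(iii) The proof of the second claim of Theorem 3(a) applies unchanged to the full data. On a group-balanced subset of size $k$, set every multiplier to $\alpha_0=(kR^2/4+\sigma^2)^{-1}$, and set $b=-\alpha_0kR^2/4$. Then $w=\alpha_0\sum_{i\in S}y_ix_i$ has core weight $\alpha_0kR/2$ and spurious weight $0$, and all margins on $S$ equal $1$. So the KKT conditions hold. On fresh points,
$$g(x)=\frac{\alpha_0kR}2\Big(|x_{\sf core}|-\frac R2\Big),$$
which has the correct sign. By Theorem 2, the network makes the same predictions.

(iv) The squared distance from a fresh point to $x_i$ is $2\sigma^2$ plus the squared distance between their cells. Its nearest neighbor therefore lies in its own cell and has its label. ∎
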